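# Approximating Effective $p$-Resistance within a Graph-Independent Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper approximates all the effective $p$-resistances of a weighted graph within a factor that does not depend on the graph. Saito and Herbster (2023) estimate the $p$-resistance from one reusable vector per vertex, with a distortion bound of $m^{|1/2-1/p|}$ on a graph with $m$ edges. We show that their vectors do suffer polynomial distortion. We replace them by optimal $p$-flows to a common root and prove that the distortion then depends only on $p$. For $p\le2$, the $p$-resistance is recovered within a factor of $2$. The potentials of these flows give a second estimate, which takes constant time per pair and has distortion at most $12$ for every $p$. Both estimates are exact on trees and at $p=2$. Lastly, we construct Euclidean coordinates with distortion $O(p)$ and prove that this order is optimal.

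## 1. Introduction

The $p$-resistance $r_{G,p}$ measures the separation of two vertices in a graph $G$. It reflects minimum cuts as $p\to1$ and shortest paths as $p\to\infty$, which makes it attractive for clustering. For $p\neq2$, however, each pair of vertices comes with its own nonlinear optimization problem.

Saito and Herbster (2023) avoid these problems by reusing the pseudoinverse $L^+$ of the graph Laplacian. With $1/p+1/q=1$, their main theorem reads

$$
\alpha_{G,p}^{-p}\,\|L^+e_i-L^+e_j\|_{G,q}^p\le r_{G,p}(i,j)\le\|L^+e_i-L^+e_j\|_{G,q}^p, \tag{1}
$$

and they bound $\alpha_{G,p}$ by $m^{|1/2-1/p|}$. Two issues remain: i) the guarantee deteriorates polynomially as the graph grows, and ii) evaluating all pairs of $n$ vertices takes $O(mn^2)$ time.

For i), we show that no sharper analysis of $L^+$ can remove the polynomial loss. We therefore change the coordinates. We fix any root and solve one nonlinear problem *per vertex*, obtaining a flow coordinate $v_i$ and a potential $u_i$. Our main result is

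$$
\beta_p^{-p}\,\|v_i-v_j\|_{w,q}^p\le r_{G,p}(i,j)\le\|v_i-v_j\|_{w,q}^p,
$$

where $\beta_p$ depends on $p$ alone. Thus the difference of two optimal flows to the root is nearly optimal, although superposition fails for $p\ne2$.

For ii), we show that the sum $u_i(j)+u_j(i)$ already determines $r_{G,p}^{1/p}(i,j)$ up to a universal constant.

The paper makes four contributions: i) we replace $\alpha_{G,p}$ by a graph-independent constant; ii) we give a two-entry formula with universal distortion, computable for all pairs in $nm^{1+o(1)}$ time for fixed $p$; iii) we show that the worst-case Euclidean distortion of $r_{G,p}^{1/p}$ is $\Theta(p)$; iv) we determine the worst-case error of the estimate in (1). *The proofs are deferred to the Appendix.*

## 2. Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and weights $w_e>0$. Write $W=\operatorname{diag}(w)$, let $C\in\mathbb R^{m\times n}$ be an incidence matrix, and let $L=C^\top WC$. Throughout, $p,q>1$ satisfy $1/p+1/q=1$, and

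$$
\tau:=\max(p,q),\qquad \nu:=\min(p,q),\qquad \sigma:=\left|\tfrac12-\tfrac1p\right|.
$$

The signed power $f_\theta(x):=\operatorname{sgn}(x)|x|^\theta$ acts on vectors entrywise. We use the weighted norm $\|y\|_{w,p}:=(\sum_e w_e|y_e|^p)^{1/p}$ and the graph seminorm $\|x\|_{G,p}:=\|Cx\|_{w,p}$. The *$p$-resistance* and the *$p$-resistance metric* are

$$
r_{G,p}(i,j):=\max_{x\text{ nonconstant}}\frac{|x(i)-x(j)|^p}{\|x\|_{G,p}^p},\qquad
\rho(i,j):=r_{G,p}^{1/(p-1)}(i,j).
$$

The function $\rho$ satisfies the triangle inequality (Herbster, 2010; Kalman and Krauthgamer, 2021, Thm. 1.8).

An estimate $d$ has *distortion* at most $K$ if $c\,r_{G,p}^{1/p}\le d\le Kc\,r_{G,p}^{1/p}$ on all pairs, for some $c>0$. This is the scale on which $\alpha_{G,p}$ is measured. Note that $r_{G,p}^{1/p}=\rho^{1/q}$.

## 3. Rooted $p$-Potentials and Approximating $p$-Resistance

This section first measures the error of the pseudoinverse estimate. It then introduces rooted potentials and derives three approximations from them.

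### 3.1 Limits of the Pseudoinverse

Let $\Lambda_{G,p}:=\max_{i\ne j}\|L^+e_i-L^+e_j\|_{G,q}/r_{G,p}^{1/p}(i,j)$ be the true error of the estimate in (1).

**Proposition 3.1.** *Every weighted graph satisfies $\Lambda_{G,p}\le(n-1)^{2\sigma}$. There are arbitrarily large weighted cycles with $\Lambda_{G,p}\ge\frac12(n-1)^{2\sigma}$, and arbitrarily large unweighted graphs with $\Lambda_{G,p}\ge\frac12(m-1)^{\sigma}$.*

Hence the bound $m^\sigma$ has the right order for unweighted graphs. For weighted graphs and $p\neq2$ it can fail, since a cycle has $m=n$. The argument of Saito and Herbster treats $W^{1/2}CC^+W^{-1/2}$ as an orthogonal projection, which is valid for equal weights but not in general. Our approximation theorems allow arbitrary positive weights.

### 3.2 Rooted $p$-Potentials

Fix any root $o\in V$. For each vertex $i$, define

$$
u_i:=\operatorname*{arg\,min}_{x:\ x(i)=0}\left\{\tfrac1p\|x\|_{G,p}^p-x(o)\right\},\qquad v_i:=f_{p-1}(Cu_i). \tag{2}
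$$

The objective is strictly convex and coercive on this subspace, so $u_i$ exists and is unique. The optimality condition is

$$
C^\top Wv_i=e_o-e_i. \tag{3}
$$

Thus $Wv_i$ is a unit flow between $o$ and $i$, and $v_i$ minimizes $\|\cdot\|_{w,q}$ subject to (3). Let $\bar u_i\in\mathbb R^m$ record the mean of $u_i$ over the two endpoints of each edge, and set

$$
D(i,j):=u_i(j)+u_j(i).
$$

The next lemma is what removes the dependence on the graph.

**Lemma 3.2.** *Let $\mu_e:=(v_i-v_j)_e\,(Cu_i-Cu_j)_e\ge0$. Then*

$$
\sum_e w_e\mu_e=D(i,j),\qquad
\sum_e w_e\mu_e\,(\bar u_i+\bar u_j)_e\le\frac{2p+1}{4}\,D(i,j)^2 .
$$

The quantity $\mu_e$ measures how much the two flows disagree on $e$. The lemma says that most of the disagreement occurs at potential $O(pD(i,j))$, however far away the root is.

### 3.3 Approximating $p$-Resistance via Rooted Flows and Potentials

We now state the main theorem.

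**Theorem 3.3.** *For every weighted graph $G$, every root and every $p>1$,*

$$
\beta_p^{-p}\,\|v_i-v_j\|_{w,q}^p\le r_{G,p}(i,j)\le\|v_i-v_j\|_{w,q}^p,
\qquad
\beta_p:=\sqrt{\frac{\tau(\tau-1)}2}\;(4p+2)^{|1/2-1/p|}.
$$

*For $p\le2$, the lower bound also holds with $1/2$ in place of $\beta_p^{-p}$. If $G$ is a tree, the upper bound is an equality.*

At $p=2$ we have $\beta_2=1$ and $v_j-v_i=CL^+(e_i-e_j)$, so we recover the classical formula. Further, $\beta_3<2.7$, and $\beta_p=O(p^{3/2})$ as $p\to\infty$.

Like (1), this estimate costs $O(m)$ per pair. The potentials give an estimate that is cheaper and also uniform in $p$.

**Theorem 3.4.** *For every weighted graph $G$ and every root,*

$$
\begin{aligned}
\tfrac16\,\rho(i,j)&\le D(i,j)\le2\,\rho(i,j) &&\text{if } p\ge2,\\
2^{p-2}\,r_{G,p}(i,j)&\le D(i,j)^{p-1}\le2^{p-1}\,r_{G,p}(i,j) &&\text{if } 1<p\le2 .
\end{aligned}
$$

*In particular, $D^{1/q}$ has distortion at most $12$ for all $p>1$. If $p=2$ or $G$ is a tree, then $D=\rho$.*

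The uniformity matters because the experiments of Saito and Herbster favor large $p$, where their bound approaches $\sqrt m$.

### 3.4 Approximating $p$-Resistance via Euclidean Coordinates

Saito and Herbster ask whether their $m$-dimensional norm can give way to an $n$-dimensional one. We show that the Euclidean norm approximates the $p$-resistance directly.

**Theorem 3.5.** *For $p>2$, define $z_i\in\mathbb R^m$ by $(z_i)_e:=\sqrt{w_e}\,(\bar u_i)_e^{\sigma}\,f_{p/2}((Cu_i)_e)$. Then*

$$
\tfrac1{360}\,r_{G,p}^{1/p}(i,j)\le\|z_i-z_j\|_2\le4p\;r_{G,p}^{1/p}(i,j).
$$

*For $1<p\le2$, there are Euclidean coordinates with distortion at most $3$.*

Any $n$ Euclidean points fit isometrically in $\mathbb R^{n-1}$. By Johnson and Lindenstrauss (1984), $O(\log n)$ dimensions suffice at the price of doubling the distortion.

The linear growth in $p$ is necessary.

**Proposition 3.6.** *There is a universal $c>0$ with the following property. For each $p\ge2$, there is an unweighted graph on which all coordinates in $\ell_2$ or $\ell_q$, of any dimension, have distortion at least $cp$.*

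## 4. Clustering via Rooted $p$-Potentials

This section inserts Thm. 3.4 into the $k$-medoids scheme of Saito and Herbster.

> **Algorithm 1.** Clustering via rooted $p$-potentials
>
> **Input:** a graph $G$, an exponent $p$ and a number of clusters $k$.
> 1. Choose a root $o$, set $u_o=0$, and solve (2) for each $i\ne o$.
> 2. Form the matrix $D(i,j)=u_i(j)+u_j(i)$.
> 3. Run $k$-medoids on $D$ and return its clusters.

Thm. 3.4 compares the objectives for $D$ and $\rho$ term by term. Medoids within a factor $\gamma$ of optimal for $D$ are therefore within $12\gamma$ of optimal for $\rho$ when $p\ge2$, and within $2^{q-1}\gamma$ when $p\le2$.

**Proposition 3.7.** *Fix $p>1$, and suppose that the weights and their inverses are polynomially bounded. With high probability, all entries of $D$ can be computed to inverse-polynomial relative accuracy in total time $nm^{1+o(1)}$.*

For comparison, evaluating (1) on all pairs takes $O(mn^2)$ time. Solving every pair separately with the solver used here takes $n^2m^{1+o(1)}$ time.

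## 5. Related Work

This section places the results among earlier work on resistances, routing and embeddings.

The closest work is Saito and Herbster (2023), from which we take the problem, the form of the estimate and the clustering scheme. Kalman and Krauthgamer (2021) study the same quantities as flow metrics. They propose finding embeddings, sketches and all-pairs data structures for general exponents, in analogy with the known ones for shortest paths, minimum cuts and 2-resistance (Spielman and Srivastava, 2011). Thms. 3.4 and 3.5 supply such constructions with graph-independent error.

The estimate in (1) is the cost of an electrical flow in another norm. Electrical routing has good guarantees on rapidly mixing graphs (Lawler and Narayanan, 2009; Florescu et al., 2024). On general graphs, Englert and Räcke (2009) give $O(\log n)$-competitive oblivious routing in $\ell_p$ norms. These works treat arbitrary demands, whereas our constant bound concerns one pair at a time.

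For Euclidean coordinates, applying the theorems of Bourgain (1985) and Schoenberg (1938) to $\rho$ gives distortion $O((\log n)^{1/q})$. We know of no earlier bound independent of $n$ for a fixed $p\ne2$.

Several of our tools are standard. Equation (3) is a nonlinear Poisson equation on a network (Yamasaki, 1989). Truncated test functions, the comparison principle, and the scalar inequalities for signed powers, including the Mazur map $f_{p/2}$, are classical in $p$-Laplace theory (Lindqvist, 2006). The one-sided bound $u_i(j)\le\rho(i,j)$ is a case of Kajino and Shimizu (2024, Thm. 6.31). The parallel-path graph in Prop. 3.1 is a familiar bad case for electrical flows (Christiano et al., 2011), and Prop. 3.6 is a short reduction to Linial, London and Rabinovich (1995). To our knowledge, the new ingredients are the weighted estimate in Lemma 3.2, the lower bound on $D$, and the coordinates $z_i$.

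## 6. Conclusion

We have shown that $n-1$ nonlinear solves determine every $p$-resistance up to a factor independent of the graph. The two-entry formula has universal distortion, and the Euclidean coordinates attain the optimal order $\Theta(p)$.

These are worst-case guarantees. We report no experiments, and on small graphs one pseudoinverse may be cheaper than our solves. We have not optimized the constants $12$ and $360$. It also remains open where between $p$ and $p^{3/2}$ the best constant in Thm. 3.3 lies for large $p$.

---

## Appendix A. Additional Definitions and Auxiliary Lemmas

This section sets up the notation shared by the proofs.

To have a chain rule, we regard each edge $e$ as a unit interval, oriented according to $C$ and carrying $w_e$ times Lebesgue measure. The symbols $\int$ and $\|\cdot\|_p$ refer to this measure when applied to functions on these intervals. A vertex vector $x$ is extended affinely, so that $x'=(Cx)_e$ on $e$. A *test function* $\varphi$ is continuous on the resulting connected space and Lipschitz on each edge.

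All claims are trivial for $i=j$, so fix $i\ne j$. Abbreviate $\rho=\rho(i,j)$ and $D=D(i,j)$, and put

$$
\begin{gathered}
a=u_i,\quad b=u_j,\quad h=a-b,\quad s=a(j),\quad t=b(i),\\
A=a',\quad B=b',\quad F=f_{p-1}(A),\quad H=f_{p-1}(B),\\
\mu=(F-H)(A-B),\qquad M=|A|^p+|B|^p=|F|^q+|H|^q .
\end{gathered}
$$

Then $D=s+t$, $h(j)=s$, $h(i)=-t$, and $\|F-H\|_q=\|v_i-v_j\|_{w,q}$.

Since $F$ and $H$ are constant on edges, (3) gives, for every test function,

$$
\int F\varphi'=\varphi(o)-\varphi(i),\qquad
\int H\varphi'=\varphi(o)-\varphi(j),\qquad
\int(F-H)\varphi'=\varphi(j)-\varphi(i). \tag{4}
$$

By Jensen's inequality, replacing $\varphi$ by its affine interpolation does not increase $\|\varphi'\|_p$. Hence

$$
|\varphi(j)-\varphi(i)|\le\rho^{1/q}\|\varphi'\|_p. \tag{5}
$$

Applying Hölder's inequality to the last identity in (4), and applying (5) to $h$, we obtain

$$
\rho^{1/q}\le\|F-H\|_q,\qquad D\le\rho^{1/q}\|A-B\|_p. \tag{6}
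$$

**Lemma A.1.** *We have $D>0$, and for every bounded Borel function $\omega$,*

$$
\int\omega(a)|A|^p=\int_0^{a(o)}\omega(x)\,dx,\qquad
\int\omega(h)\,\mu=\int_{-t}^{s}\omega(x)\,dx. \tag{7}
$$

*Moreover, $0\le a\le a(o)=\rho(i,o)$, $\ -t\le h\le s$, and $0\le s\le\rho$. The symmetric statements hold for $b$ and $t$.*

*Proof.* Compose a primitive of $\omega$ with $a$, respectively $h$, and insert the result in (4). This gives (7). With $\omega=1$ we get $a(o)=\|A\|_p^p\ge0$ and $D=\int\mu$. The latter is positive because (4) rules out $F\equiv H$.

Now let $\omega$ be the indicator of the complement of $[0,a(o)]$. By (7), the distance from $a$ to this interval has derivative zero almost everywhere. It vanishes at $i$, so it vanishes everywhere. The same argument gives $-t\le h\le s$, because $\mu>0$ wherever $h'\neq0$.

By (4) and Hölder's inequality, $|\varphi(o)-\varphi(i)|\le a(o)^{1/q}\|\varphi'\|_p$, with equality for $\varphi=a$. Thus $a(o)=\rho(i,o)$.

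Finally, $\varphi=\min(a,s)$ has $\|\varphi'\|_p^p=s$ by (7). Then (5) reads $s\le\rho^{1/q}s^{1/p}$, so $s\le\rho$. ∎

We also use the standard inequalities, for real $x,y$,

$$
2^{2-\tau}|x-y|^{\tau-1}\le|f_{\tau-1}(x)-f_{\tau-1}(y)|\le(\tau-1)\max(|x|,|y|)^{\tau-2}|x-y|. \tag{8}
$$

The middle term is the integral of $(\tau-1)|\xi|^{\tau-2}$ over the interval between $x$ and $y$. This gives the upper bound. For a given length the integral is smallest when the interval is centered at zero, which gives the lower bound.

## Appendix B. Proof for Proposition 3.1

**Upper bound.** Let $y=L^+(e_i-e_j)$ and $R=y(i)-y(j)=\|y\|_{G,2}^2$. The maximum principle gives $|(Cy)_e|\le R$. The electrical flow is acyclic, hence a convex combination of simple paths, so $\sum_e w_e|(Cy)_e|\le n-1$. These bounds and Hölder's inequality give

$$
\|y\|_{G,\tau}^\tau\le R^{\tau-1},\qquad \|y\|_{G,\nu}^\nu\le(n-1)^{2-\nu}R^{\nu-1}.
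$$

Since $r_{G,p}^{1/p}(i,j)\ge R/\|y\|_{G,p}$, the ratio defining $\Lambda_{G,p}$ is at most $\|y\|_{G,p}\|y\|_{G,q}/R\le(n-1)^{2\sigma}$.

**Lower bounds.** Let $k\ge2$ and join $i$ to $j$ by an edge of weight $1$. Between $i$ and $j$, add either

- one path of $k$ edges of weight $k$, so that $n=k+1$; or
- $k$ internally disjoint paths of $k$ edges of weight $1$, so that $m=k^2+1$.

In both graphs the added edges have total weight $k^2$. By convexity, optimal potentials are linear along each path, for every exponent. Hence $r_{G,p}(i,j)=(1+k^{2-p})^{-1}$, and $y$ drops by $1/2$ on the direct edge and by $1/(2k)$ on every other edge. The ratio equals

$$
\tfrac12(1+k^{2-q})^{1/q}(1+k^{2-p})^{1/p}\ge\tfrac12k^{2/\nu-1}=\tfrac12k^{2\sigma}.\qquad∎
$$

## Appendix C. Proof for Lemma 3.2

The first claim is (7) with $\omega=1$. As $\mu$ is constant on edges, the second claim is equivalent to

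$$
\int(a+b)\mu\le\frac{2p+1}4D^2. \tag{9}
$$

Put $g=h-(s-t)/2$, so that $g(j)=D/2$ and $g(i)=-D/2$. The last identity in (4), with $\varphi=(a+b)g$, gives

$$
\int(a+b)\mu=\frac{D^2}2-\int g\,(F-H)(A+B). \tag{10}
$$

We split the last integrand into a part that (4) evaluates exactly and a part dominated by $\mu$. By convexity of $|\cdot|^p$, both

$$
P=|A|^p-|B|^p-pH(A-B),\qquad Q=|B|^p-|A|^p+pF(A-B)
$$

are nonnegative. Since $P+Q=p\mu$, we have $|P-Q|\le p\mu$. Using $FA=|A|^p$ and $HB=|B|^p$, we expand to find

$$
(F-H)(A+B)=(p-1)(F+H)(A-B)+(P-Q).
$$

The first two identities in (4), with $\varphi=g^2/2$, give

$$
\int g\,(F+H)(A-B)=g(o)^2-\frac{D^2}4\ge-\frac{D^2}4 .
$$

By (7),

$$
\int|g|\,|P-Q|\le p\int|g|\,\mu=p\int_{-D/2}^{D/2}|x|\,dx=\frac{pD^2}4 .
$$

Therefore (10) is at most $\left(\frac12+\frac{p-1}4+\frac p4\right)D^2$, which is (9). ∎

## Appendix D. Proofs for Theorem 3.3 and Theorem 3.4

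### D.1 The Exact Cases

We claim that $|A-B|^p=|F-H|^q=\mu$ if $p=2$ or $G$ is a tree. For $p=2$ this is immediate. On a tree, the two flows follow the unique paths to the root, so on each edge $A=0$, $B=0$ or $A=B$. The claim holds in each case.

Since $\int\mu=D$, the inequalities (6) become $\rho\le D$ and $D\le\rho$. Hence $\rho=D=\|F-H\|_q^q$.

### D.2 Proof for Theorem 3.3

The upper bound on $r_{G,p}$ is the first inequality in (6). For the lower bound we may assume $p\ne2$. Set

$$
(U,Z)=\begin{cases}(|A-B|,\ |F-H|)&\text{if }p>2,\\ (|F-H|,\ |A-B|)&\text{if }p<2.\end{cases}
$$

Apply (8) to $A,B$ in the first case and to $F,H$ in the second. Since $UZ=\mu$, we get

$$
U^\tau\le2^{\tau-2}\mu,\qquad Z^2\le(\tau-1)M^{1-2/\tau}\mu. \tag{11}
$$

Integrating the first inequality gives

$$
\|U\|_\tau\le4^\sigma D^{1/\tau}. \tag{12}
$$

The integral of $M$ can be arbitrarily large compared with $D$, so the second inequality needs a weight. Let

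$$
T=\frac{(p+\frac12)D}{\tau-2},\qquad \psi=1+\frac{a+b}T,\qquad \gamma=\frac{\tau}{\tau-2}=\frac{\nu}{2-\nu}.
$$

By (9), $\int\psi\mu\le\tau D/2$. By (7) and $a,b\ge0$,

$$
\int\psi^{-\gamma}M\le2\int_0^\infty(1+x/T)^{-\gamma}\,dx=(\tau-2)T=(p+\tfrac12)D.
$$

Raised to the power $\nu/2$, the second inequality in (11) reads

$$
Z^\nu\le\big((\tau-1)\psi\mu\big)^{\nu/2}\big(\psi^{-\gamma}M\big)^{1-\nu/2}.
$$

Hölder's inequality and $1/\nu-1/2=\sigma$ now give

$$
\|Z\|_\nu\le\sqrt{\tau(\tau-1)/2}\;(p+\tfrac12)^\sigma D^{1/\nu}. \tag{13}
$$

Multiplying (12) and (13), and then using (6), we obtain

$$
\|A-B\|_p\,\|F-H\|_q\le\beta_pD\le\beta_p\,\rho^{1/q}\,\|A-B\|_p.
$$

Thus $\|F-H\|_q\le\beta_p\,r_{G,p}^{1/p}(i,j)$, as required.

For $p<2$, (12) and Lemma A.1 also give

$$
\|F-H\|_q^q\le2^{q-2}D\le2^{q-1}\rho. \tag{14}
$$

Raising this to the power $p-1$ yields $\|F-H\|_q^p\le2\,r_{G,p}(i,j)$. ∎

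### D.3 Proof for Theorem 3.4

Lemma A.1 gives $D\le2\rho$ for all $p$. For $p<2$, (6) and (14) give $\rho\le2^{q-2}D$. Raising both inequalities to the power $p-1$ proves that case.

It remains to show $\rho\le6D$ for $p\ge2$. By symmetry assume $s\le t$, so that $t\ge D/2$.

**Case $a(o)<D$.** Lemma A.1 gives $b(o)\le a(o)+t<2D$. The triangle inequality then gives $\rho\le a(o)+b(o)<3D$.

**Case $a(o)\ge D$.** Take the potential (2) of $i$ with $j$ as the root, multiply it by $D/\rho$, and call the result $y$. By Lemma A.1 and (4) for that root, we have $0\le y\le D$, $y(i)=0$, $y(j)=D$, and

$$
\int f_{p-1}(y')\,\varphi'=(D/\rho)^{p-1}\big(\varphi(j)-\varphi(i)\big)
$$

for every test function $\varphi$.

Choose $\varphi=\max(y-a,0)$. Then $\varphi(i)=\varphi(o)=0$ and $\varphi(j)=t$. In particular, $\int F\varphi'=0$. Almost everywhere, $\varphi'$ equals $y'-A$ on $\{\varphi>0\}$ and zero elsewhere. Hence (8) gives

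$$
\|\varphi'\|_p^p\le2^{p-2}\int\big(f_{p-1}(y')-F\big)\varphi'=2^{p-2}(D/\rho)^{p-1}\,t. \tag{15}
$$

On $\{\varphi>0\}$ we have $a<D$, and so $b\le a+t<3t$. By (4), Hölder's inequality and (7),

$$
t=-\int H\varphi'\le\Big(\int_{\{b<3t\}}|B|^p\Big)^{1/q}\|\varphi'\|_p\le(3t)^{1/q}\|\varphi'\|_p .
$$

Raise this to the power $p$ and insert (15). We obtain $1\le2^{p-2}(3D/\rho)^{p-1}$, and therefore $\rho\le6D$. ∎

## Appendix E. Proofs for Theorem 3.5 and Proposition 3.6

Put $X=f_{p/2}(A)$ and $Y=f_{p/2}(B)$. For every $p>1$,

$$
\tfrac12\mu\le(X-Y)^2\le\tfrac{pq}4\,\mu. \tag{16}
$$

The upper bound is the Cauchy–Schwarz inequality applied to $X-Y=\frac p2\int_B^A|x|^{p/2-1}dx$. For the lower bound, write $\mu=M-FB-HA$. If $AB\ge0$, the AM–GM inequality gives $\mu\le M-2|AB|^{p/2}=(X-Y)^2$. If $AB<0$, Young's inequality gives $\mu\le2M\le2(X-Y)^2$.

### E.1 The Case $p\le2$

Let $y_i=W^{1/2}f_{p/2}(Cu_i)$. By (16) and Thm. 3.4,

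$$
2^{1-q}\rho\le\|y_i-y_j\|_2^2\le q\rho.
$$

As $q^{1/q}<3/2$, the quantity $\|y_i-y_j\|_2^{2/q}$ lies between $\frac12\rho^{1/q}$ and $\frac32\rho^{1/q}$. Schoenberg (1938) proved that the $\theta$-th power of a finite Euclidean metric is again Euclidean for $0<\theta\le1$. Taking $\theta=2/q$ finishes this case.

### E.2 The Case $p>2$

Let $\bar a,\bar b$ be the edgewise means of $a,b$, and put $\delta=\bar a^\sigma X-\bar b^\sigma Y$. Then $\|z_i-z_j\|_2=\|\delta\|_2$. By Thm. 3.4, it suffices to prove

$$
\tfrac1{60}D^{1/q}\le\|\delta\|_2\le2p\,D^{1/q}.
$$

Multiplying all weights by $\lambda^{1-p}$ multiplies the potentials by $\lambda$ and the vectors $z_i$ by $\lambda^{1/q}$. We may therefore assume $D=1$. Since $a,b$ are nonnegative and affine on edges, $\bar a\ge a/2$ and $\bar b\ge b/2$. Recall also that $0<2\sigma<1$.

**Upper bound.** Write $\delta=\bar a^\sigma(X-Y)+(\bar a^\sigma-\bar b^\sigma)Y$. By (16), Jensen's inequality for the probability density $\mu$, and (9),

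$$
\int\bar a^{2\sigma}(X-Y)^2\le\frac{pq}4\Big(\int a\mu\Big)^{2\sigma}\le p^2 .
$$

Lemma A.1 gives $|\bar a-\bar b|\le1$. For $x\ge0$ and $y>0$, we have $|x^\sigma-y^\sigma|\le\min(|x-y|^\sigma,\ y^{\sigma-1}|x-y|)$. It follows that $|\bar a^\sigma-\bar b^\sigma|\le\max(1,b/2)^{\sigma-1}$. By (7),

$$
\int(\bar a^\sigma-\bar b^\sigma)^2Y^2\le\int_0^\infty\max(1,x/2)^{-1-2/p}\,dx=p+2\le p^2 .
$$

Hence $\|\delta\|_2\le2p$.

**Lower bound.** By symmetry assume $s\ge1/2$, and suppose for contradiction that $\|\delta\|_2\le1/60$.

Let $\Omega=\{a<s\}$. On $\Omega$ we have $a<1$ and $b\le a+t<1$. The function $\min(a,s)$ takes the same value at $j$ and $o$, so (4) gives

$$
\int_\Omega HA=0. \tag{17}
$$

Split $\Omega$ into $\Omega^+=\Omega\cap\{AB>0\}$ and $\Omega^-=\Omega\setminus\Omega^+$.

On $\Omega^-$ the two terms of $\delta$ do not cancel, so

$$
\delta^2\ge(a/2)^{2\sigma}|A|^p+(b/2)^{2\sigma}|B|^p\ge\tfrac a2|A|^p+\tfrac b2|B|^p. \tag{18}
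$$

Using (7) where $a<1/60$ and (18) elsewhere, we get

$$
\int_{\Omega^-}|A|^p\le\tfrac1{60}+120\,\|\delta\|_2^2\le\tfrac1{20}.
$$

The same bound holds for $B$. By (17) and Hölder's inequality,

$$
\int_{\Omega^+}HA=\int_{\Omega^-}|HA|\le\tfrac1{20}. \tag{19}
$$

On $\Omega^+$ we have $\bar a>0$. Multiply the inequality $\bar a^\sigma|X|\le|\delta|+\bar b^\sigma|Y|$ by $(a/(2\bar a))^\sigma\le1$. Since $\bar b\le\bar a+t$, we have $a\bar b/(2\bar a)\le a/2+t\le1$, and so $(a/2)^\sigma|X|\le|\delta|+|Y|$. The left side is also at most $|X|$. Therefore, on $\Omega^+$,

$$
(a/2)^\sigma|X|\le|\delta|+\min(|X|,|Y|)\le|\delta|+\sqrt{HA}.
$$

On $\Omega^-$, (18) gives $(a/2)^\sigma|X|\le|\delta|$. Taking $L^2$ norms over $\Omega$ and using (19), we find

$$
\Big(\int_\Omega(a/2)^{2\sigma}|A|^p\Big)^{1/2}\le\frac1{60}+\frac1{\sqrt{20}}<\frac14 .
$$

By (7), however, the left side is at least $\big(\int_0^s\frac x2\,dx\big)^{1/2}=s/2\ge1/4$. This contradiction proves Thm. 3.5. ∎

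### E.3 Proof for Proposition 3.6

Linial, London and Rabinovich (1995) show that embedding the shortest-path metric $d$ of an $n$-vertex constant-degree expander into $\ell_\kappa$ requires bi-Lipschitz distortion $\Omega(\log n)$, uniformly in the dimension and in $1\le\kappa\le2$.

Take a 3-regular expander with $n=2^{\lceil p\rceil}$ vertices, so that $m^{1/p}\le4$. The function $d(i,\cdot)$ has graph $p$-seminorm at most $4$, which gives $r_{G,p}^{1/p}\ge d/4$. Any $x$ changes by at most $\|x\|_{G,p}$ across an edge, which gives $r_{G,p}^{1/p}\le d$.

Coordinates of distortion $K$ in $\ell_2$ or $\ell_q$ thus embed $d$ with distortion at most $4K$. Since $q\le2$, we conclude that $K=\Omega(\log n)=\Omega(p)$. ∎

## Appendix F. Proof for Proposition 3.7

We use the weighted norm-flow solver of Chen et al. (2022). For a fixed exponent, polynomially bounded data and any inverse-polynomial $\eta$, it returns a flow that meets the demands and has cost within $\eta$ of the optimum. It runs in $m^{1+o(1)}$ time and succeeds with high probability.

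For each $i$, this gives a vector $\tilde v$ satisfying (3) with $\|\tilde v\|_{w,q}^q\le\|v_i\|_{w,q}^q+\eta$. By (3), the difference $\tilde v-v_i$ is $W$-orthogonal to $Cu_i=f_{q-1}(v_i)$. The linear term in the Taylor expansion of the cost therefore vanishes, and for some $c_q>0$,

$$
\eta\ge c_q\sum_{e:\ \tilde v_e\ne(v_i)_e}w_e\,\big(\tilde v_e-(v_i)_e\big)^2\big(|\tilde v_e|+|(v_i)_e|\big)^{q-2}.
$$

All entries are polynomially bounded, since $\|v_i\|_{w,q}^q=\rho(i,o)\le m^{O(1)}$. Hence $\|\tilde v-v_i\|_\infty\le m^{O(1)}\eta^{1/\max(2,q)}$.

Summing $f_{q-1}(\tilde v)$ along a spanning tree, starting from $i$, recovers $u_i$ with additive error $m^{O(1)}\eta^{\Omega(1)}$. For $j\ne i$, testing with $e_i$ shows that $r_{G,p}(i,j)$ is at least the inverse weighted degree of $i$. Thus $D(i,j)\ge m^{-O(1)}$ by Thm. 3.4, and a small enough inverse-polynomial $\eta$ gives the required relative accuracy.

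The total time is $(n-1)m^{1+o(1)}+O(n^2)=nm^{1+o(1)}$. ∎
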